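\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\alph*)}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}

\title{\bfseries Tight bounds for listing small dominating sets\\ in the congested clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the congested clique, an independent set of size $k$ can be found in $O(n^{1-2/k})$ rounds. Korhonen and Suomela gave an $O(n^{1-1/k})$-round algorithm for dominating sets of size $k$, together with a reduction from the first problem to the second. Both algorithms in fact \emph{list} the solutions: each solution is found by some node. We ask whether the gap between the two bounds is inherent in listing, and show that it is. The following results are unconditional and hold for every fixed $k\ge 3$:
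\begin{itemize}
\item \emph{Dominating sets:} Listing the dominating sets of size $k$ takes $\Theta(n^{1-1/k}/\log n)$ rounds, even with randomness or nondeterminism. The same holds for maximal cliques of size $k$.
\item \emph{A trichotomy and beyond:} Consider the $k$-sets that meet every closed neighbourhood in between $a$ and $b$ vertices, where $0\le a\le b\le k$ and $(a,b)\ne(0,k)$. The exponent of listing them is $0$, $1-2/k$ or $1-1/k$, according as $b-a$ is $0$, $1$ or larger. Isolating sets, whose definition uses one more quantifier, have listing exponent $1$.
\item \emph{Reductions:} No solution-preserving reduction of size $n^{1+o(1)}$ that runs in $O(n^{1-\varepsilon})$ rounds and gives all nodes a common decoder takes $k$-dominating set to $\ell$-independent set, for any constants $\ell\ge2$ and $\varepsilon>0$.
\end{itemize}
We prove no lower bounds for the decision versions of these problems.
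\end{abstract}

\section{Introduction}

\paragraph{Two algorithms.}
The congested clique consists of $n$ nodes, each of which knows one row of the adjacency matrix of an input graph. In one round, every node can send $O(\log n)$ bits to every other node. Dolev et al.~\cite{DLP} find independent sets of size $k$ in this model by cutting the vertex set into $n^{1/k}$ parts and giving each node a $k$-tuple of parts to search. The node needs the edges \emph{between} the vertices of its parts, and collects them in $O(n^{1-2/k})$ rounds. Korhonen and Suomela~\cite{KS} adapted this to dominating sets. Now a node needs all edges \emph{incident} to its parts, and the cost rises to $O(n^{1-1/k})$. They also reduced independent set to dominating set, and noted the parallel with parameterised complexity, where the two problems represent W[1] and W[2].

\paragraph{Is the gap real?}
Does a node really have to learn entire neighbourhoods? For the decision problem, a proof that it does would give new circuit lower bounds~\cite{DKO}. However, both algorithms solve the \emph{listing} problem, in which every solution must be output by some node, of the algorithm's choosing. The circuit barrier does not apply to listing, and the first algorithm is known to be optimal for it up to logarithmic factors~\cite{PRS,IL,FGKO}. To our knowledge, the question has not been asked for the second.

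There are two reasons to expect that dominating sets can be listed faster. First, they can when $k=2$: one matrix product lists all dominating pairs in $O(n^{1/3})$ rounds~\cite{CKKLPS}. Second, they can on Erd\H{o}s--R\'enyi graphs, which are the hard instances for clique listing. Let each edge be missing with probability $\theta$. If $\theta^k\ge 2k\ln n/n$, the expected number of dominating $k$-sets is $o(1)$. Otherwise, with high probability every vertex has $\tilde O(n^{1-1/k})$ non-neighbours, and sending these in place of the full rows takes $\tilde O(n^{1-2/k})$ rounds.

\subsection{Results: dominating sets}

We show that the gap is nevertheless real. For every fixed $k\ge3$, listing the dominating sets of size $k$ takes
\[ \Theta\bigl(n^{1-1/k}/\log n\bigr) \]
rounds. The upper bound is the algorithm of Korhonen and Suomela with $\log n$ adjacency bits packed into each message, so that algorithm is optimal up to a constant factor. The lower bound holds for randomised and nondeterministic algorithms and assumes nothing about what the messages encode. The best lower bound that follows from earlier work is $\tilde\Omega(n^{1-2/k})$, by combining \cite{KS} and \cite{FGKO}.

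We obtain the same tight bound for maximal cliques of size $k$. For example, all triangles can be listed in $O(n^{1/3})$ rounds and all $4$-cliques in $O(n^{1/2})$ rounds, but listing the triangles that lie in no $4$-clique takes $\Theta(n^{2/3}/\log n)$ rounds.

In our hard instances, the neighbourhood of each vertex stores a random table. A candidate set looks up $O(\log n)$ entries in the table of each of its members, at addresses obtained by hashing two other members, and it is dominating if all these entries are zero. The hash functions are built from randomness extractors. They ensure that a node listing many solutions through one vertex must know a constant fraction of the table of that vertex.

\subsection{Results: a trichotomy and beyond}

Call a vertex set $X$ an \emph{$[a,b]$-set} if $a\le |N[v]\cap X|\le b$ for every vertex $v$, where $N[v]$ is the closed neighbourhood of $v$. These sets belong to the family of locally checkable vertex subset problems~\cite{Telle}. In analogy with the problem exponents of \cite{KS}, the \emph{listing exponent} of a problem is the infimum of all $\delta\ge0$ such that its solutions can be listed in $O(n^\delta)$ rounds. For sets of size $k\ge3$, we determine it for all $0\le a\le b\le k$ other than the vacuous case $(a,b)=(0,k)$:
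\begin{center}
\begin{tabular}{lll}
\hline
interval & listing exponent & examples\\
\hline
$b=a$ & $0$ & perfect codes, $[1,1]$\\
$b=a+1$ & $1-2/k$ & packings, $[0,1]$\\
$b\ge a+2$ & $1-1/k$ & dominating sets, $[1,k]$; $2$-limited packings, $[0,2]$\\
\hline
\end{tabular}
\end{center}
These are exactly the three exponents in the upper bounds for vertex cover, independent set and dominating set that are compared in \cite{KS}.

A set $X$ is \emph{isolating}~\cite{CH} if no edge remains after deleting $X$ and its neighbours. We show that the listing exponent of isolating sets is $1$ for every fixed size $k\ge3$. Hence the largest listing exponent of a first-order formula with $k\ge3$ free variables is $1-2/k$ at quantifier depth zero, $1-1/k$ at depth one, and $1$ from depth two onwards.

\subsection{Results: reductions}

The reduction of Korhonen and Suomela is \emph{solution-preserving}: a decoder known to all nodes maps the dominating sets of the new graph onto the independent sets of the old one. Can it be reversed if the parameter may grow? Listing exponents do not exclude this, since dominating $k$-sets and independent $2k$-sets have the same exponent.

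We show that the answer is no. For $k\ge3$ and any constant $\ell\ge2$, no such reduction from $k$-dominating set to $\ell$-independent set both runs in $O(n^{1-\varepsilon})$ rounds and produces at most $n^{1+1/(8\ell^2)}$ vertices. The same holds for reductions from $k$-isolating set to $\ell$-dominating set.

\section{Related work}

\paragraph{Listing lower bounds.}
Pandurangan et al.~\cite{PRS} and Izumi and Le Gall~\cite{IL} proved that triangle listing needs $\tilde\Omega(n^{1/3})$ rounds, and Fischer et al.~\cite{FGKO} extended this to $\tilde\Omega(n^{1-2/k})$ for $k$-cliques; see the survey~\cite{survey}. Similar bounds are known for parallel evaluation of conjunctive queries~\cite{BKS}. These proofs show that the node with the largest output must know much of the input, and we take this outline from them. In all of these problems a solution is certified by constantly many input items. A dominating set has no such certificate, so we need different instances and a different way of counting what a node knows.

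\paragraph{Centralised fine-grained complexity.}
P\u{a}tra\c{s}cu and Williams~\cite{PW} showed that $k$-dominating set needs time $n^{k-o(1)}$ for $k\ge3$ under the strong exponential time hypothesis. Bringmann et al.~\cite{BFK} classify $\exists^k\forall$ graph properties under fine-grained hypotheses, by looking for restrictions of the defining predicate with exactly one falsifying assignment. Our test vertices in Section~\ref{sec:tests} are such restrictions. K\"unnemann and Redzic~\cite{KR} show that $r$-fold domination reduces to clique detection for $r=k-1$ and is conditionally hard for smaller $r$. This is a centralised counterpart of the boundary between our last two cases.

\paragraph{Techniques.}
Our hashing lemma combines the probabilistic construction of extractors (see~\cite{RT}) with extraction from block sources~\cite{CG,NZ}. The algorithms for short intervals express a counting constraint by a low-degree polynomial, an idea also used in kernelisation~\cite{JP}. The lower bound for reductions is a form of cell sampling~\cite{PTW}.

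\section{Preliminaries}\label{sec:prelim}

\paragraph{Listing problems.}
Throughout, $k\ge3$ is a constant, $n$ is sufficiently large, $\log$ is the binary logarithm, and messages have $\lceil\log n\rceil$ bits. Local computation is unrestricted. A problem declares some $k$-sets of vertices of each graph to be \emph{solutions}. An algorithm \emph{lists} them if the union of the outputs of the nodes is exactly the set of solutions.

A randomised algorithm may use shared randomness and must succeed with probability at least $2/3$ on every graph. In a nondeterministic algorithm, each node receives a label of any length, and it accepts or rejects in addition to producing output. On every graph some labelling must make all nodes accept, and every such labelling must yield a correct listing. Our listing lower bounds hold for both kinds of algorithm. Our upper bounds are deterministic unless stated otherwise.

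\paragraph{The partition algorithm.}
Following \cite{DLP,KS}, split the vertices into $\lfloor n^{1/k}\rfloor$ nearly equal parts and assign each $k$-tuple of parts to a different node $v$. Let $U_v$ be the union of the parts of $v$. Every $k$-set lies in some $U_v$. Lenzen's routing scheme~\cite{Lenzen} takes $O(1)$ rounds if each node sends and receives $O(n)$ messages. Therefore all nodes $v$ can simultaneously learn
\begin{itemize}
\item the adjacency rows of all vertices in $U_v$, in $O(n^{1-1/k}/\log n)$ rounds, or
\item the $U_v\times U_v$ submatrix of a matrix with $O(\log n)$-bit entries whose row $u$ is held by node $u$, in $O(n^{1-2/k})$ rounds.
\end{itemize}
Indeed, each node sends and receives $O(n^{2-1/k})$ bits in the first case and $O(n^{2-2/k})$ entries in the second.

\paragraph{Lookup families.}
Our hard instances contain $k$ fixed disjoint vertex \emph{classes} $V_1,\dots,V_k$, each of size $m=\lfloor n/(2k)\rfloor$. Class indices are taken modulo $k$. A \emph{transversal} has one vertex from each class, and we identify it with an element of $[m]^k$.

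A \emph{lookup family} for a problem consists of a finite set of \emph{cells}, an $n$-vertex graph $G(A)$ for every \emph{table} $A$ assigning a bit to each cell, and a set $Q(x)$ of exactly $q$ cells for every transversal $x$. We require that
\[ x \text{ is a solution in } G(A) \quad\text{if and only if}\quad A \text{ is zero on } Q(x). \]
Let $S(A)$ be the set of transversals that are solutions; any other solutions will be ignored. Write $Q(Z)=\bigcup_{x\in Z}Q(x)$, and let $D$ be an upper bound on the number of transversals $x$ for which $Q(x)$ contains any one given cell.

We choose $A$ at random, setting each cell to $1$ independently with a constant probability $p\in(0,1)$. Each transversal is then a solution with probability $\mu=(1-p)^q$. For every fixed set $Z$ of transversals,
\begin{equation}\label{eq:contain}
\Pr[Z\subseteq S(A)]=(1-p)^{|Q(Z)|}\le 2^{-p|Q(Z)|}.
\end{equation}
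McDiarmid's inequality~\cite{McD} states that a function of independent variables, which changes by at most $c_i$ when the $i$th variable changes, deviates from its mean by $\tau$ or more with probability at most $2\exp(-2\tau^2/\sum_i c_i^2)$. For a fixed nonempty set $Y$ of transversals, the function $|Y\cap S(A)|$ has $\max_i c_i\le D$ and $\sum_i c_i\le q|Y|$. Thus
\begin{equation}\label{eq:conc}
\Pr\Bigl[\,\bigl||Y\cap S(A)|-\mu|Y|\bigr|\ge\tfrac12\mu|Y|\,\Bigr]\le 2\exp\Bigl(-\frac{\mu^2|Y|}{2Dq}\Bigr).
\end{equation}

\paragraph{Counting views.}
The next lemma is a counting form of the argument in \cite{PRS,IL}. Its nondeterministic case uses the transcript idea behind the normal form theorem of \cite{KS}.

\begin{lemma}\label{lem:views}
Let $M=\omega(n)$. Suppose that a problem has a lookup family in which, with probability $1-o(1)$, every $Z\subseteq S(A)$ with $|Z|\ge|S(A)|/n$ satisfies $|Q(Z)|\ge M$. Then listing the solutions takes $\Omega(M/(n\log n))$ rounds.
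\end{lemma}

\begin{proof}
The \emph{view} of a node consists of its identifier, its input, and all messages it sends and receives. A $T$-round algorithm has $2^{O(n+Tn\log n)}$ possible views. We associate with each view a set $Z$ of transversals.

If the algorithm is randomised, fix its random bits so that it succeeds on $G(A)$ with probability at least $2/3$ over $A$. Let $Z$ be the set of transversals output by a node with the given view.

If the algorithm is nondeterministic, let $Z$ be the union of the sets of transversals output under all labels with which the node behaves as in the view and accepts. In a run where all nodes accept, exchanging one such label for another gives a run where all nodes still accept. Hence $Z$ contains only solutions whenever its view occurs in such a run.

In both cases, with probability at least $2/3$ there are $n$ views whose sets have union $S(A)$. So with probability at least $1/2$, some view has $Z\subseteq S(A)$ and $|Q(Z)|\ge M$. By \eqref{eq:contain} and a union bound, $2^{O(n+Tn\log n)}\cdot 2^{-pM}\ge1/2$, which gives the claim.
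\end{proof}

\section{Product hashing}

A vertex of a graph can respond to each member of a candidate set only separately, so we need hash functions that act coordinate by coordinate. A \emph{product map} $h\colon[m]^d\to\bits^t$ is a concatenation
\[ h(x)=g_1(x_1)\cdots g_d(x_d), \qquad g_i\colon[m]\to\bits^{t_i},\quad t_1+\dots+t_d=t. \]
One product map can be constant on a large set. We show that $O(\log m)$ of them, with suitably varied lengths $t_i$, together spread out every set.

\begin{lemma}\label{lem:hash}
For every integer $d\ge1$ and every $\eta\in(0,1)$ there is a constant $C$ with the following property. For all large $m$ and every power of two $R=2^t$ with $1\le R\le m^{d-\eta}$, there is a list $\cH$ of at most $C\log m$ product maps $[m]^d\to\bits^t$ such that
\begin{enumerate}
\item $|h^{-1}(y)|\le 2^dm^d/R$ for all $h\in\cH$ and $y\in\bits^t$, and
\item $\sum_{h\in\cH}|h(Z)|\ge\min\{R,\,|Z|m^{-\eta}\}\cdot\log m$ for all $Z\subseteq[m]^d$.
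\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[ \beta=\Bigl\lceil\frac{\eta\log m}{4d}\Bigr\rceil,\qquad \lambda=\lfloor\log m\rfloor-\beta,\qquad \varepsilon=\frac1{2d},\qquad J=\lceil\varepsilon^{-2}\ln m\rceil. \]
Then $J\ge2\log m$, and $d\lambda\ge t$ for large $m$.

\medskip\noindent\emph{One coordinate.}
Choose independent uniformly random maps $g^1,\dots,g^J\colon[m]\to\bits^\lambda$, and let $g^j_e$ give the first $e$ bits of $g^j$. We claim that with probability $1-o(1)$, the following hold for all $0\le e\le\lambda$:
\begin{enumerate}[label=(\roman*)]
\item Every fibre of every $g^j_e$ has size at most $2m/2^e$.
\item For every $B\subseteq[m]$ with $|B|\ge2^{e+\beta}$, if $j\in[J]$ and $u\in B$ are uniform and independent, then $(j,g^j_e(u))$ is within total variation distance $\varepsilon$ of the uniform distribution on $[J]\times\bits^e$.
\end{enumerate}
There are at most $2Jm$ fibres, each of expected size at least $2^\beta\ge m^{\eta/(4d)}$, so (i) follows from the Chernoff bound.

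For (ii), by averaging it suffices to treat sets $B$ of size exactly $K=2^{e+\beta}$. Fix $B$ and $W\subseteq[J]\times\bits^e$. The $JK$ events $(j,g^j_e(u))\in W$ are independent. By Hoeffding's inequality, the fraction of them that occur exceeds $|W|/(J2^e)+\varepsilon$ with probability at most $\exp(-2\varepsilon^2JK)$. For large $m$, the number of pairs $(B,W)$ is at most
\[ m^K2^{J2^e}\le\exp\bigl(\varepsilon^2JK+2^{-\beta}JK\bigr)\le\exp\bigl(\tfrac32\varepsilon^2JK\bigr). \]
So (ii) fails for a given $e$ with probability at most $\exp(-\varepsilon^2JK/2)\le m^{-1/2}$. This proves the claim, and we fix maps that satisfy it.

\medskip\noindent\emph{The list.}
A \emph{type} is a vector $\mathbf e=(e_1,\dots,e_d)$ of multiples of $\beta$ in $[0,\lambda]$. There are at most $(4d/\eta+1)^d$ types. For each type, choose integers $t_1,\dots,t_d\in[0,\lambda]$ with sum $t$, such that $t_i\le e_i$ for all $i$ if $\sum_ie_i\ge t$, and $t_i\ge e_i$ for all $i$ otherwise. This is possible as $d\lambda\ge t$. Add to $\cH$ the $J$ maps
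\[ h^{\mathbf e,j}(x)=g^j_{t_1}(x_1)\cdots g^j_{t_d}(x_d),\qquad j\in[J]. \]
Then $|\cH|\le C\log m$ for a constant $C=C(d,\eta)$, and (a) follows from (i).

\medskip\noindent\emph{Making $Z$ regular.}
Let $Z\ne\emptyset$. We find $Z'\subseteq Z$ and $K_1,\dots,K_d\ge1$ such that every prefix of length $i-1$ occurring in $Z'$ extends to exactly $K_i$ prefixes of length $i$ occurring in $Z'$, and
\[ K_1\cdots K_d\ge|Z|/(1+d\ln m)^d. \]
Let $z_1\ge z_2\ge\cdots$ be the numbers of extensions in $Z$ of the prefixes of length $d-1$, and let $r$ maximise $rz_r$. Then $|Z|=\sum_iz_i\le\sum_i rz_r/i\le(1+d\ln m)\,rz_r$. Keep the first $r$ prefixes with $K_d=z_r$ extensions each, and repeat the argument on this set of $r$ prefixes.

Let $e_i$ be the largest nonnegative multiple of $\beta$ with $2^{e_i+\beta}\le K_i$, or $0$ if there is none. Then $\mathbf e$ is a type and $2^{e_i+2\beta}>K_i$. Since $2^{2d\beta}\le4^dm^{\eta/2}$, we get $2^{e_1+\dots+e_d}\ge|Z|m^{-\eta}$ for large $m$. Let $f_i=\min\{e_i,t_i\}$, where the $t_i$ are those chosen for this type. Then
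\[ 2^{f_1+\dots+f_d}\ge\min\{R,\,|Z|m^{-\eta}\}, \]
and for each $i$ either $f_i=0$ or $K_i\ge2^{f_i+\beta}$.

\medskip\noindent\emph{Extraction.}
Let $x\in Z'$ and $j\in[J]$ be uniform and independent, and consider
\[ \xi=\bigl(j,\,g^j_{f_1}(x_1),\dots,g^j_{f_d}(x_d)\bigr). \]
For $i=d,d-1,\dots,1$ in turn, replace $g^j_{f_i}(x_i)$ by fresh uniform bits. Each step changes the distribution by at most $\varepsilon$. Indeed, once $x_1,\dots,x_{i-1}$ are fixed, the earlier entries are functions of $j$, and $x_i$ is independent of $j$ and uniform on a set of size $K_i$. So (ii) applies, unless $f_i=0$ and nothing changes.

Hence $\xi$ is within distance $d\varepsilon=1/2$ of uniform, and it takes at least $\frac12J\,2^{f_1+\dots+f_d}$ values. As $\xi$ is a function of $(j,h^{\mathbf e,j}(x))$, this number is at most $\sum_j|h^{\mathbf e,j}(Z)|$. Since $J\ge2\log m$, this proves (b).
\end{proof}

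Below we treat the entries of $\cH$ as distinct even if they are equal as maps.

\section{Dominating sets and their relatives}

\subsection{Test vertices}\label{sec:tests}

Let $0\le a<b\le k$ with $(a,b)\ne(0,k)$, and let $r\in\{2,3\}$ satisfy $r\le b-a+1$. We describe graphs in which a transversal is an $[a,b]$-set exactly when it passes a collection of tests.

Make each class $V_i$ a clique. Let $\Delta$ be the even number among $b-2$ and $b-1$, so $0\le\Delta\le k-1$. Join $V_i$ completely to $V_{i\pm1},\dots,V_{i\pm\Delta/2}$. The closed neighbourhood of a class vertex then meets every transversal in $\Delta+1\in\{b-1,b\}$ vertices, which is an allowed number.

An \emph{$r$-test} selects $r$ classes and \emph{marks} a subset of each. A transversal \emph{fails} the test if its vertices in all $r$ selected classes are marked. We implement each test by a new vertex $w$:
\begin{itemize}
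\item If $b<k$, join $w$ to the marked vertices and to all vertices of $b-r+1$ unselected classes.
\item If $b=k$, and hence $a\ge1$, join $w$ to the unmarked vertices of the selected classes and to all vertices of $a-1$ unselected classes.
\end{itemize}
In both cases the number of unselected classes used is between $0$ and $k-r$. A transversal with $z$ marked vertices contains $b-r+1+z$ neighbours of $w$ in the first case, and $a-1+r-z$ in the second. This number lies in $[a,b]$ if and only if $z<r$.

There is room for $n-km\ge n/2$ tests. We fill any unused room with tests that mark nothing, which every transversal passes.

\subsection{Long intervals}\label{sec:long}

\begin{theorem}\label{thm:long}
Fix $k\ge3$ and $0\le a\le b\le k$ with $b\ge a+2$ and $(a,b)\ne(0,k)$. Listing the $[a,b]$-sets of size $k$ takes $\Theta(n^{1-1/k}/\log n)$ rounds. In particular, this holds for dominating sets of size $k$.
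\end{theorem}

The partition algorithm gives the upper bound, since the adjacency rows of a set determine whether it is a solution. We now prove the lower bound.

\paragraph{Construction.}
Let $\eta=1/(4k)$, and let $C$ be the constant of Lemma~\ref{lem:hash} for $d=2$. Let $R=2^t$ be the largest power of two with $kCR\log m\le n/2$, so that $R\log m=\Theta(n)$, and let $\cH$ be the list given by the lemma. The cells are the triples $(u,h,y)$, where $u$ is a class vertex, $h\in\cH$ and $y\in\bits^t$.

For each $i\in[k]$, $h\in\cH$ and $y\in\bits^t$, create a $3$-test on $V_i,V_{i+1},V_{i+2}$. As $h$ is a product map, we can write $h^{-1}(y)=B\times B'$. The test marks
\begin{itemize}
\item the vertices $u\in V_i$ with $A[u,h,y]=1$, and
\item the set $B$ in $V_{i+1}$ and the set $B'$ in $V_{i+2}$.
\end{itemize}
There are at most $n/2$ tests. A transversal $x$ fails this one exactly when $h(x_{i+1},x_{i+2})=y$ and $A[x_i,h,y]=1$. We therefore have a lookup family with
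\[ Q(x)=\bigl\{(x_i,\,h,\,h(x_{i+1},x_{i+2})) : i\in[k],\ h\in\cH\bigr\}. \]
Here $q=k|\cH|\le kC\log m$, and by Lemma~\ref{lem:hash}(a) we can take $D=4m^{k-1}/R=O(n^{k-2}\log n)$. Choose the constant $p>0$ so that $(1-p)^{kC}\ge2^{-\eta}$. Then $\mu\ge m^{-\eta}$.

\paragraph{The solutions are evenly spread.}
Let $s=\lfloor m/(8n)^{1/k}\rfloor=\Theta(n^{1-1/k})$.

\begin{lemma}\label{lem:typical}
With probability $1-o(1)$, the table $A$ has the following properties:
\begin{enumerate}
\item Every $u\in V_1$ lies in at least $\mu m^{k-1}/2$ members of $S(A)$.
\item Every box $B_1\times\dots\times B_k$ with $B_i\subseteq V_i$ and $|B_i|\le s$ for all $i$ contains at most $\mu m^k/(4n)$ members of $S(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (b) we may assume that all sides have size exactly $s$, and we have $2\mu s^k\le\mu m^k/(4n)$. Apply \eqref{eq:conc} to each such box and, for each $u\in V_1$, to the set of transversals containing $u$. All these sets have size $\Theta(n^{k-1})$, so each failure probability is $\exp(-\Omega(n^{1-2\eta}/\log^2n))$. The number of sets is at most $m+m^{ks}=\exp(O(n^{1-1/k}\log n))$. Since $2\eta<1/k$, a union bound completes the proof.
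\end{proof}

\paragraph{Many solutions touch many cells.}
For a set $Z$ of transversals and a vertex $u\in V_i$, let $Z_u$ consist of the members of $Z$ that contain $u$. The projection of $Z_u$ to coordinates $i+1$ and $i+2$ has size at least $|Z_u|/m^{k-3}$. Different vertices have different cells, so Lemma~\ref{lem:hash}(b) gives
\begin{equation}\label{eq:cells}
|Q(Z)|\ \ge\ \sum_{u\in V_1\cup\dots\cup V_k}\min\Bigl\{R,\ \frac{|Z_u|}{m^{k-3+\eta}}\Bigr\}\cdot\log m.
\end{equation}
Call $u$ \emph{heavy} for $Z$ if $|Z_u|\ge Rm^{k-3+\eta}$, and \emph{light} otherwise. Each heavy vertex contributes $R\log m=\Omega(n)$ to \eqref{eq:cells}.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $A$ be as in Lemma~\ref{lem:typical}, and let $Z\subseteq S(A)$ with $|Z|\ge|S(A)|/n$. By part (a), $|Z|\ge\mu m^k/(2n)$.

If some class has more than $s$ heavy vertices, then \eqref{eq:cells} gives $|Q(Z)|=\Omega(sn)=\Omega(n^{2-1/k})$.

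Otherwise, by part (b), at most $\mu m^k/(4n)$ members of $Z$ consist entirely of heavy vertices. Hence at least $\mu m^k/(4n)$ members contain a light vertex, and summing \eqref{eq:cells} over the light vertices gives
\[ |Q(Z)|\ge\frac{\mu m^k}{4n\,m^{k-3+\eta}}=\Omega(n^{2-2\eta}). \]
Since $2\eta<1/k$, in both cases $|Q(Z)|=\Omega(n^{2-1/k})$. Lemma~\ref{lem:views} now gives the lower bound.
\end{proof}

\begin{corollary}
For every fixed $k\ge3$, it takes $\Theta(n^{1-1/k}/\log n)$ rounds to list the independent dominating sets, the connected dominating sets, the total dominating sets, or the maximal cliques of size $k$.
\end{corollary}

\begin{proof}
The partition algorithm again gives the upper bounds. For the lower bounds, use the construction with $(a,b)=(1,k)$. Each class is a clique, so a transversal dominates all class vertices however the classes are joined to each other. If no two classes are joined, every transversal is independent. If all are joined, every dominating transversal is a connected and a total dominating set. Thus the same sets $Q(x)$ give lookup families for the first three problems. Finally, the maximal cliques of a graph are the independent dominating sets of its complement.
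\end{proof}

\subsection{Short intervals}

\begin{theorem}\label{thm:short}
Fix $k\ge3$ and $0\le a\le b\le k$.
\begin{enumerate}
\item If $b=a$, the $[a,b]$-sets of size $k$ can be listed in $O(\log n)$ rounds, and in $O(1)$ rounds with randomness.
\item If $b=a+1$, they can be listed in $O(n^{1-2/k})$ rounds, and listing them takes $\Omega(n^{1-2/k}/\log n)$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the vertex set be $[n]$. For a $k$-set $X$, write $c_w=|N[w]\cap X|$.

\medskip\noindent\emph{Part (a).}
Let $P>k$ be a prime, and let $f_u(z)=\sum_{w\in N[u]}z^w\in\mathbb F_P[z]$, a polynomial known to node $u$. The set $X$ is a solution if and only if
\[ F_X(z)=\sum_{u\in X}f_u(z)-a\sum_wz^w=\sum_w(c_w-a)z^w \]
is the zero polynomial. Otherwise $F_X$ has at most $n$ roots.

For the randomised algorithm, take $n^{k+2}<P\le2n^{k+2}$ and a common random point $z$. Each node $u$ broadcasts $f_u(z)$, and the nodes output all $X$ with $F_X(z)=0$. The error probability is at most $1/n$.

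For the deterministic algorithm, take $2n<P\le4n$. Assign the points of $\mathbb F_P$ to the nodes, at most four to each, and send each node the values of all $f_u$ at its points. The nodes maintain a common family of candidates, initially all $k$-sets. In each phase, they announce for every point $z$ how many candidates have $F_X(z)=0$, and they select the least point with the smallest count. Every node $u$ broadcasts the value of $f_u$ there, and the candidates with a nonzero value are discarded. A solution is counted at every point and a non-solution at fewer than half of them. Each phase therefore keeps all solutions and removes at least half of the remaining non-solutions. So $O(\log n)$ phases of $O(1)$ rounds suffice.

\medskip\noindent\emph{Part (b), upper bound.}
Let $\Gamma_{uv}=|N[u]\cap N[v]|$. Then
\[ \sum_w(c_w-a)(c_w-a-1)=\sum_{u,v\in X}\Gamma_{uv}-(2a+1)\sum_{u\in X}\Gamma_{uu}+a(a+1)n. \]
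Every term on the left is nonnegative, and all of them vanish exactly when $X$ is a solution. The matrix $\Gamma$ is a product of two $n\times n$ zero--one matrices over the integers, so each node $u$ can obtain row $u$ in $O(n^{1/3})$ rounds~\cite{CKKLPS}. Each node $v$ then learns the $U_v\times U_v$ submatrix of $\Gamma$ and lists the solutions in $U_v$. As $k\ge3$, the total is $O(n^{1-2/k})$ rounds.

\medskip\noindent\emph{Part (b), lower bound.}
Let the cells be the pairs $(u,v)\in V_i\times V_{i+1}$ for $i\in[k]$. For each $i$ and each $v\in V_{i+1}$, create a $2$-test that marks only $v$ in $V_{i+1}$, and marks those $u\in V_i$ with $A[u,v]=1$. These $km\le n/2$ tests give a lookup family with $Q(x)=\{(x_i,x_{i+1}):i\in[k]\}$, $q=k$ and $D=m^{k-2}$. Take $p=1/2$. By \eqref{eq:conc}, $|S(A)|\ge2^{-k-1}m^k$ with probability $1-o(1)$.

Shearer's inequality~\cite{CGFS} states that if a family of coordinate sets covers every coordinate twice, then $|Z|^2$ is at most the product of the sizes of the corresponding projections of $Z$. Applied to the pairs $\{i,i+1\}$, it gives $|Z|^2\le|Q(Z)|^k$. Hence $|Z|\ge|S(A)|/n$ implies $|Q(Z)|=\Omega(n^{2-2/k})$, and Lemma~\ref{lem:views} applies.
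\end{proof}

Theorems~\ref{thm:long} and~\ref{thm:short} together give the trichotomy.

\section{Isolating sets}\label{sec:isolating}

Whether a set is isolating depends also on edges that are not incident to it, so the partition algorithm does not apply. We show that no listing algorithm is polynomially faster than sending the whole graph to one node.

\begin{theorem}\label{thm:isolating}
For every fixed $k\ge3$ and $\eta\in(0,1/4)$, listing the isolating sets of size $k$ takes $\Omega(n^{1-2\eta})$ rounds.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hash} with $d=k$ and with the largest even $t$ such that $R=2^t\le m^{2-2\eta}$. Split the output of each $h\in\cH$ into halves $h_1$ and $h_2$. Each output bit depends on only one coordinate of the input. Define $G(A)$ as follows:
\begin{itemize}
\item Each class $V_i$ is a clique.
\item For each $h\in\cH$, $j\in\{1,2\}$ and $y\in\bits^{t/2}$, there is a vertex $w_{h,j,y}$. It is adjacent to $u\in V_i$ if one of the bits that coordinate $i$ contributes to $h_j$ differs from the corresponding bit of $y$ when $x_i=u$.
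\item The vertices $w_{h,1,y}$ and $w_{h,2,y'}$ are adjacent if $A[h,yy']=1$.
\end{itemize}
This uses $O(n^{1-\eta}\log n)$ vertices outside the classes. We add isolated vertices to reach $n$.

A transversal $x$ dominates all class vertices, and it dominates $w_{h,j,y}$ unless $y=h_j(x)$. So $x$ is isolating exactly when $A$ is zero on $Q(x)=\{(h,h(x)):h\in\cH\}$. This is a lookup family with $q\le C\log m$ and $D=2^km^k/R$. Choose $p$ so that $(1-p)^C\ge2^{-\eta}$, and hence $\mu\ge m^{-\eta}$.

Since $\mu^2R/q\to\infty$, inequality \eqref{eq:conc} gives $|S(A)|\ge m^{k-\eta}/2$ with probability $1-o(1)$. Then every $Z$ with $|Z|\ge|S(A)|/n$ has size $\Omega(m^{2-\eta})$, and Lemma~\ref{lem:hash}(b) gives
\begin{equation}\label{eq:iso}
|Q(Z)|=\Omega(n^{2-2\eta}\log n).
\end{equation}
The theorem follows from Lemma~\ref{lem:views}.
\end{proof}

\begin{corollary}
Fix $k\ge3$, and consider listing the tuples that satisfy a first-order graph formula with $k$ free variables. The largest listing exponent is $1-2/k$ for quantifier depth $0$, it is $1-1/k$ for depth $1$, and it is $1$ for every larger depth.
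\end{corollary}

\begin{proof}
At depth $0$ the truth value depends only on the edges among the tuple, and at depth $1$ only on the adjacency rows of the tuple. The partition algorithm therefore gives the first two upper bounds, and gathering the graph gives the third. They are attained by independent sets~\cite{FGKO}, dominating sets and isolating sets, respectively.
\end{proof}

\section{Solution-preserving reductions}

A \emph{solution-preserving reduction of size $n'=n'(n)$} from one problem to another is a deterministic congested clique algorithm that produces the following from an $n$-vertex graph $G$:
\begin{itemize}
\item a graph $G'$ on $[n']$, stored among the nodes in any way, and
\item a \emph{decoder} $\pi$, known to all nodes, which is a partial map from subsets of $[n']$ to subsets of $[n]$.
\end{itemize}
The solutions of $G$ must be exactly the images under $\pi$ of the solutions of $G'$. The decoder may depend on $G$. It is determined by the view of node $1$, so a $T$-round reduction has $2^{O(n+Tn\log n)}$ possible decoders. This count is the only use we make of the running time.

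The reduction in \cite{KS} from $k$-independent set to $k$-dominating set is of this kind, with size $O(n)$ and a fixed decoder.

\begin{theorem}\label{thm:reductions}
Fix $k\ge3$, $\ell\ge2$ and $\varepsilon\in(0,1)$. There is no solution-preserving reduction of size $n'\le n^{1+1/(8\ell^2)}$ that runs in $O(n^{1-\varepsilon})$ rounds
\begin{enumerate}
\item from $k$-dominating set to $\ell$-independent set, or
\item from $k$-isolating set to $\ell$-dominating set.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we assume that the reduction exists. It then has $2^{O(n^{2-\varepsilon}\log n)}$ possible decoders.

\medskip\noindent\emph{Part (a).}
We show that a small sample of the non-edges of $G'$ reveals a constant fraction of the table. Use the lookup family of Section~\ref{sec:long} for dominating sets. Let $A$ be as in Lemma~\ref{lem:typical}, write $S=S(A)$, and let $G'$ and $\pi$ be produced from $G(A)$. For each $x\in S$, fix an independent $\ell$-set $I_x$ of $G'$ with $\pi(I_x)=x$. It contains $\kappa=\binom{\ell}{2}$ pairs of vertices.

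For $u\in V_1$, call a pair \emph{popular for $u$} if it lies in $I_x$ for more than $|S_u|/\sqrt n$ of the $x\in S_u$. There are at most $\kappa\sqrt n$ such pairs. Let $F$ be the set of pairs that are popular for some $u\in V_1$, so $|F|\le\kappa n^{3/2}$. Form a set $F^+\supseteq F$ by adding every other pair of vertices of $G'$ independently with probability $\alpha=n^{-1/(4\kappa)}$.

Say that $x$ \emph{survives} if all pairs in $I_x$ belong to $F^+$, and let $Y_u$ count the survivors in $S_u$. Then $\E Y_u\ge\alpha^\kappa|S_u|=n^{-1/4}|S_u|$. The survival of $x$ is independent of that of $x'$ unless $I_x$ and $I_{x'}$ share a pair outside $F$. For a given $x\in S_u$, this happens for at most $\kappa|S_u|/\sqrt n$ choices of $x'\in S_u$. Therefore $\operatorname{Var}Y_u\le\E Y_u\cdot\kappa|S_u|/\sqrt n$, and Chebyshev's inequality gives
\[ \Pr\bigl[Y_u<\tfrac12\E Y_u\bigr]\le4\kappa n^{-1/4}. \]
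By Markov's inequality, with probability $1-o(1)$ at least $m/2$ vertices $u\in V_1$ satisfy
\begin{equation}\label{eq:survive}
Y_u\ge\tfrac14n^{-1/4}\mu m^{k-1}=\Omega(n^{k-5/4-\eta}),
\end{equation}
and with probability at least $1/2$ we have $|F^+\setminus F|\le\alpha(n')^2\le n^{2-1/(4\ell^2)}$. Fix a set $F^+$ with both properties.

Let $E_0$ be the set of pairs in $F^+$ that are non-edges of $G'$. Let $Z=Z(\pi,E_0)$ consist of the transversals of the form $\pi(I)$, where $I$ is an $\ell$-set all of whose pairs lie in $E_0$. Every such $I$ is independent in $G'$, so $Z\subseteq S(A)$. Moreover, $Z$ contains all survivors. The threshold for being heavy is $O(n^{k-2+\eta})$, so by \eqref{eq:survive} at least $m/2$ vertices are heavy for $Z$. By \eqref{eq:cells}, $|Q(Z)|\ge cn^2$ for a constant $c>0$.

The set $Z$ is determined by $\pi$ and by a set $E_0$ of $O(n^{2-1/(4\ell^2)})$ pairs. It thus belongs to a family of $2^{o(n^2)}$ sets that does not depend on $A$. We have shown that with probability $1-o(1)$ over $A$, some member of this family with $|Q(Z)|\ge cn^2$ is contained in $S(A)$. By \eqref{eq:contain}, that probability is at most $2^{o(n^2)-pcn^2}=o(1)$, a contradiction.

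\medskip\noindent\emph{Part (b).}
Let $\gamma=\min\{\varepsilon,1/(2\ell)\}$, and use the lookup family of Section~\ref{sec:isolating} with $\eta=\gamma/4$. Split $[n']$ into $\lfloor n^{1/\ell}\rfloor$ nearly equal parts. There are at most $n$ ways to choose an $\ell$-tuple of parts. For one of them, the dominating $\ell$-sets of $G'$ inside the union of the chosen parts decode to a set of transversals $Z\subseteq S(A)$ with $|Z|\ge|S(A)|/n$. With probability $1-o(1)$, this set satisfies \eqref{eq:iso}, that is, $|Q(Z)|=\Omega(n^{2-\gamma/2}\log n)$.

The set $Z$ is determined by $\pi$, the chosen parts, and the adjacency rows of their vertices in $G'$. These rows have $O(n^{2+1/(4\ell^2)-1/\ell})=O(n^{2-\gamma})$ bits in total. So $Z$ belongs to a fixed family of $2^{O(n^{2-\gamma}\log n)}$ sets, and \eqref{eq:contain} gives a contradiction as before.
\end{proof}

\section{Conclusions}

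\paragraph{Decision problems.}
It remains open whether the existence of a dominating set of size $k\ge3$ can be decided in $O(n^{1-1/k-\varepsilon})$ rounds. By Theorem~\ref{thm:long}, such an algorithm cannot divide the candidates among the nodes and have each node settle its share, whatever encoding the nodes use. By Theorem~\ref{thm:reductions}, it also cannot come from a near-linear solution-preserving reduction to clique detection. Reductions that preserve only the yes-or-no answer are not ruled out.

\paragraph{Other neighbourhood constraints.}
The proof of Theorem~\ref{thm:long} works for any proper subset of $\{0,\dots,k\}$ of allowed counts that contains three consecutive integers: take $[a,b]$ to be the maximal run of allowed counts containing them. We do not know which listing exponents arise from the remaining sets, or whether any of them lies strictly between $1-2/k$ and $1-1/k$. The logarithmic gap in Theorem~\ref{thm:short}(b) is also open.

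\end{document}
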